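# Generalizing Clauses with a Bounded Number of Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Learning Operators under Subsumption (LOS) reach any generalization with $n\ge1$ variables in at most $2n$ steps, however deep the terms are. We study what remains of this bound when every clause of the chain must have at most $w$ variables. Among clauses of depth at most $d$ that can still be joined, the worst-case length of a shortest chain is $d\cdot 2^{\Theta(\lambda\log(2w/\lambda))}$, where $\lambda=\min(w,\log d)$. This holds for large $w$ and all $d\ge\log^3w$, in any language with a unary predicate, a binary function symbol and a constant. In particular, some atoms with $n$ variables and depth at most $n$ are at distance $n^{\Theta(\log n)}$ when $2n-2$ variables are allowed, and at distance at most $2n$ when $2n-1$ are allowed. We also obtain a trade-off between length and additional variables, and extend the bounds to programs.

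## 1 Introduction

A clausal learning system searches a space of hypotheses by applying operators to clauses. The space is usually ordered by Plotkin's subsumption relation $\succeq$ [11] and restricted by a language bias. A common restriction is a bound on the number of variables in a clause (see, e.g., [2]).

Gutiérrez-Naranjo, Alonso-Jiménez and Borrego-Díaz [7] introduced the LOS and proved them complete for subsumption. They defined $dc(C_2,C_1)$ as the least number of LOS leading from $C_2$ to $C_1$, and proved that
$$dc(C_2,C_1)\le 2\,|Var(C_1)|$$
whenever $C_1\succeq C_2$ and $C_1\not\subseteq C_2$. The bound does not depend on the size of the terms. However, the chain behind it may pass through clauses with almost twice as many variables as its ends, and so may leave the hypothesis space.

In this paper we ask how short a chain can be if it stays among the clauses with at most $w$ variables. We consider only pairs for which such a chain exists. One might expect about $wd$ steps for terms of depth $d$, with each of the $w$ variables climbing through $d$ levels.

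We show that no polynomial in $w$ and $d$ is an upper bound. For $d=w$, as many as $w^{\Omega(\log w)}$ operators can be necessary, even between one-literal clauses. The construction forces a chain to work through many copies of a smaller instance, one after another. The copies lie side by side in the terms, so their depths do not add up.

In the second part of the paper we prove an upper bound for all clauses. It matches the lower bound up to a constant factor in the exponent when $w$ is large and $d\ge\log^3w$. Both proofs also measure the value of additional variables. For $d=w$ and fixed $0<\varepsilon<1$, the worst case remains superpolynomial with $w^{1-\varepsilon}$ additional variables, and becomes polynomial with $\varepsilon w$ of them. Theorem 3 collects these results. The only outside result used in the proofs is Menger's theorem.

## 2 Preliminaries

A *clause* is a finite set of literals, and $C\succeq D$ means that $C\theta\subseteq D$ for some substitution $\theta$. Variables and constants have depth $0$. The depth of a clause is the largest depth of its terms. Logarithms are in base 2 unless another base is shown.

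The *Strahler number* of a variable or constant is $0$. That of $f(r_1,\dots,r_k)$ is the largest Strahler number of an argument, plus one if two or more arguments attain it (cf. [3]). It is at most the depth of the term, and at most the logarithm of its number of leaves.

We recall the operators of [7]. Fix a term $r$. Let $\Delta$ assign to each literal $L$ a family of sets of positions of $r$ in $L$, and let $x$ be a variable occurring in no $L$ with $\Delta(L)\neq\emptyset$. The LOS $\{\Delta/x\}$ maps $C$ to $\{L[P\leftarrow x]: L\in C,\ P\in\Delta(L)\}$. We use the following equivalent description:

> $D$ is obtained from $C$ by a LOS iff $D\{x/r\}\subseteq C$ for some variable $x$ and term $r$ with $x\notin Var(r)$.

The direct implication is immediate. For the converse, let $\Delta(L)$ consist of the sets of positions of $x$ in those $L'\in D$ with $L'\{x/r\}=L$.

Thus a *chain* of length $N$ from $C_2$ to $C_1$ is a sequence $C_2=D_0,\dots,D_N=C_1$ with $D_i\{x_i/r_i\}\subseteq D_{i-1}$ and $x_i\notin Var(r_i)$. It *induces* the restriction $\theta$ of $\{x_N/r_N\}\cdots\{x_1/r_1\}$ to $Var(C_1)$, and $C_1\theta\subseteq C_2$.

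Paths in graphs are directed and may consist of one node. *Disjoint* means node-disjoint. Menger's theorem says that the largest number of disjoint paths from a set $A$ to a set $B$ equals the least size of a set meeting all paths from $A$ to $B$.

## 3 A Quasi-metric of Bounded Width

We begin with an example. Let $u_0=x$, $u_1=y$ and $u_{i+1}=f(u_{i-1},u_i)$, and take $C_2=\{p(u_m,u_{m+1})\}$ and $C_1=\{p(x,y)\}$. With three variables we can replace each argument by a new variable and then rename, in four steps. With two variables we can replace $u_2$ everywhere, which eliminates $x$, then $u_3$, which eliminates $y$, and so on. Lemmas 1 and 2 below show that at least $m$ steps are then necessary.

**Definition 1.** A chain has *width* $w$ if each of its clauses has at most $w$ variables. We write $dc_w(C_2,C_1)$ for the least length of a chain of width $w$ from $C_2$ to $C_1$, and set it to $+\infty$ if there is none.

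This is a quasi-metric on the clauses with at most $w$ variables. For large width, the bound of [7] survives.

**Proposition 1.** *If $C_1\succeq C_2$ and both clauses have at most $n\ge1$ variables, then $dc_{2n-1}(C_2,C_1)\le2n$.*

*Proof.* Let $C_1\theta\subseteq C_2$. If $C_1$ is ground, one step suffices. Otherwise change the values $x\theta$, for $x\in Var(C_1)$, one at a time to distinct fresh variables, and then one at a time to $x$. Each change is a LOS, and the first also deletes the literals outside $C_1\theta$. While some original value remains there are at most $n+(n-1)$ variables, and afterwards at most $n$. ∎

In the example, the variables of each clause stand for subterms of $C_2$. We now describe how such a set of subterms can move.

**Definition 2.** A *network* is a finite directed acyclic graph with a set $Y$ of *outputs*, in which every node has a path to an output. Its set $X$ of *inputs* consists of the nodes without predecessors.

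Given a set $S$ of nodes, a node is *lost* from $S$ if some path from an input to it avoids $S$, and *available* otherwise. It is *exposed* if it is an input or has a lost predecessor.

A *move* removes a node from $S$ or adds an available node not in $S$. A *play* is a sequence of *states* $X=S_0,\dots,S_T=Y$, where move $t$ leads from $S_{t-1}$ to $S_t$. The nodes of $S_t$ are *held* at instant $t$. The play has *capacity* $v$ if $|S_t|\le v$ for all $t$. Its *cost* is its number of additions.

We will use the following consequences freely.

- If every node of $S'$ is available from $S$, then so is every node available from $S'$.
- An addition does not change the set of lost nodes, and a removal can only enlarge it. So lost nodes stay lost, exposed nodes stay exposed, and outputs are never lost.
- An exposed node that is not lost is held. During a play, every path from an exposed node to an output meets the current state.

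**Definition 3.** An *encoding* of a network gives each node $u$ its own variable $z_u$. It gives each non-input $u$ a non-variable term $s_u$ whose variables are exactly those of the predecessors of $u$.

Put $\hat u=z_u$ for inputs and, recursively, $\hat u=s_u\varphi$ otherwise, where $\varphi$ maps each $z_{u'}$ to $\hat u'$. An input $u$ *owns* $z_u$. Any other node $u$ owns the terms $s\varphi$, where $s$ is a subterm of $s_u$ that is neither ground nor a variable. We require that no term have two owners.

**Lemma 1.** *Let $C_1\theta\subseteq C_2$, where both clauses have at most $w$ variables. Consider an encoded network such that the non-ground terms $x\theta$, for $x\in Var(C_1)$, are exactly the terms $\hat u$ with $u\in Y$.*

*(a) A chain of width $w$ and length $N$ from $C_2$ to $C_1$ that induces $\theta$ yields a play of capacity $w+1$ and cost at most $N$.*

*(b) A play of capacity $w+1$ and cost $N$ yields $dc_w(C_2,C_1)\le N+2|Var(C_1)|+1$.*

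*Proof.* (a) Let $V_i=\{y\{x_i/r_i\}\cdots\{x_1/r_1\}:y\in Var(D_i)\}$, and let $\langle V_i\rangle$ be its closure under the function symbols, including constants. Then $|V_i|\le w$, $|V_i\setminus V_{i-1}|\le1$ and $V_i\subseteq\langle V_{i-1}\rangle$. Put
$$R_i=\{u:\hat u\notin\langle V_i\rangle\},\qquad S_i=\{u\notin R_i: u\text{ owns a member of }V_i\}.$$
The sets $R_i$ increase. We have $S_0=X$, $S_N=Y$, $|S_i|\le w$ and $|S_i\setminus S_{i-1}|\le1$.

An input outside $R_i$ belongs to $S_i$. So does a node $u\notin R_i$ with a predecessor $u'\in R_i$. Indeed, descend from $\hat u$ to $\hat u'$ along a branch of $s_u$. The last term in $\langle V_i\rangle$ has an argument outside $\langle V_i\rangle$, so it belongs to $V_i$, and $u$ owns it.

By induction along paths, every node lost from $S_i$ is therefore in $R_i$. Hence the node of $S_i\setminus S_{i-1}$, if there is one, is available from $S_{i-1}$. Add it, and then remove $S_{i-1}\setminus S_i$.

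(b) Let $u_1,\dots,u_N$ be the added nodes. Let $E_{i-1}$ be the state just before $u_i$ is added, and let $E_N=Y$. Then $|E_i|\le w$, $E_i\subseteq E_{i-1}\cup\{u_i\}$ and $E_0\subseteq X$. Since $u_i$ is available, unfolding the terms $s_u$ until we reach $E_{i-1}$ gives a term $r_i$ in the variables of $E_{i-1}$ with $r_i\varphi=\hat u_i$.

Let $D_N=C_1\theta'$, where $x\theta'=z_u$ if $x\theta=\hat u$ and $x\theta'=x\theta$ if $x\theta$ is ground. Define $D_{i-1}=D_i\{z_{u_i}/r_i\}$. Each $D_i$ uses only variables of $E_i$, and $D_0=D_0\varphi=D_N\varphi=C_1\theta$. One LOS leads from $C_2$ to $D_0$. The procedure of Proposition 1 leads from $D_N$ to $C_1$. It uses at most $|Var(C_1)|$ variables at a time, because every value of $\theta'$ is a variable or is ground. ∎

## 4 The Lower Bound

Our building block generalizes the example of Section 3.

**Definition 4.** A *ladder* of length $m\ge1$ and block size $q\ge1$ has disjoint *blocks* $M_{-1},M_0,\dots,M_m$ of $q$ nodes each, and sets $U_0,\dots,U_m$ of further nodes, called *tokens*. The indices of the sets containing any given token are consecutive. The *rungs* are $W_i=M_{i-1}\cup M_i\cup U_i$. There is an arc from every node of $W_{i-1}$ to every node of $W_i\setminus W_{i-1}$.

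A ladder *lies in* a network if it is a subgraph, $W_0$ consists of inputs, the outputs in the ladder are exactly the nodes of $W_m$, and the tokens have no additional predecessors.

A path in a ladder has at most $m$ arcs. The blocks of each parity carry $q$ disjoint paths from $W_0$ to $W_m$. We call these $2q$ paths the *rails*.

**Lemma 2.** *Let a ladder lie in a network, and let a play always hold fewer than $4q$ of its nodes. Then there are $0=\tau_0<\tau_1<\dots<\tau_m<\tau_{m+1}=T+1$ such that $W_i$ is exposed from instant $\tau_i$ on and is held for $\tau_i\le t<\tau_{i+1}$. For $1\le i\le m$, move $\tau_i$ is a removal, and $W_{i-1}\cup W_i$ is held just before it.*

*Proof.* Put $F_i=W_i\cup\dots\cup W_m$. For $1\le i\le m$, let $\tau_i$ be the first instant at which a node of $F_{i-1}$ is lost. It exists because $M_{m-2}$ is lost at the end, and move $\tau_i$ is a removal.

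Assume inductively that $\tau_{i-1}<\tau_i$ and that $W_{i-1}$ is exposed at $\tau_{i-1}$. Then $W_{i-1}$ is held up to instant $\tau_i-1$. Suppose that some $u\in F_i$ is lost at $\tau_i$. It is not an output, and there are three cases.

- If $u\in W_{i-1}$, then also $u\in W_i$, so $M_i$ and $M_{i+1}$ are exposed.
- If $u\in M_l$ with $l\ge i$, then $M_{l+1}$ and $M_{l+2}$ are exposed.
- If $u$ is a token first appearing in $W_l$ with $l\ge i$, then it has a lost predecessor in $W_{l-1}$. So $M_l$ and $M_{l+1}$ are exposed.

In each case every rail has a held node in a block of index at least $i$. Together with $M_{i-2}\cup M_{i-1}$, this gives $4q$ nodes held just before move $\tau_i$, a contradiction.

Hence $\tau_i<\tau_{i+1}$, and a node of $W_{i-1}$ is lost at $\tau_i$. This exposes $W_i\setminus W_{i-1}$ and completes the induction. ∎

We will couple two ladders by means of a counter. Let $\omega_0=(+1)$, and let $\omega_k$ be two copies of $\omega_{k-1}$ followed by $-1$. Its length is $\mu=2^{k+1}-1$. Let $b_0=0,b_1,\dots,b_\mu$ be its partial sums. For $k=2$ they are $0,1,2,1,2,3,2,1$.

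Call $i$ a *rise* if $b_i>b_{i-1}$. By induction there are $2^k$ rises, $b_\mu=1$, and $1\le b_i\le k+1$ for $i\ge1$. The value $k+1$ is attained exactly at the last rise.

**Lemma 3.** *There are no indices $x<i\le y$, with $i$ a rise, such that $b_x$ is the maximum and $b_y$ the minimum of $b_x,\dots,b_y$.*

*Proof.* If $y=\mu$, the last rise comes after $x$, so $b_x$ is not the maximum. This covers $k=0$. Otherwise put $c=2^k-1$. If $x\le c<y<\mu$, then $b_y\ge2>b_c$. In the remaining cases the interval lies in one copy of $\omega_{k-1}$, and induction applies. ∎

Fix an integer $e\ge0$, the number of additional variables, and put $g=e+1$.

**Definition 5.** A *$(v,N,H)$-gadget* is a network with these properties.

1. Each output has one predecessor and no successors.
2. $|X|,|Y|\le v-g$, in-degrees are at most $v$, and paths have at most $H$ arcs.
3. There are at least $v/2$ disjoint paths from $X$ to $Y$.
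4. There is a play of capacity $v$.
5. Every play of capacity $v+e$ holds, in total, at least $N$ distinct non-inputs.

**Lemma 4.** *(a) A network satisfying 2–5 yields a $(v,N,H+1)$-gadget.*

*(b) Let a $(v,N,H)$-gadget $G'$ be a subgraph of a network. Consider an interval of a play of that network in which the inputs of $G'$ are always exposed and at most $v+e$ nodes of $G'$ are held at a time. If its first state contains the inputs of $G'$ and its last contains the outputs of $G'$, then it holds at least $N$ distinct non-inputs of $G'$.*

*Proof.* (a) For each output $y$ add a node $y'$ and an arc $y\to y'$, and make the nodes $y'$ the outputs. The play in 4 can be continued by exchanging each $y$ for $y'$. Conversely, replacing every $y'$ by $y$ in a play of the new network preserves availability and gives a play of the old one. This proves 5, and the rest is clear.

(b) Since the inputs of $G'$ are exposed, a node lost in $G'$ from $S_t\cap G'$ is also lost from $S_t$. So the moves on nodes of $G'$ are legal in $G'$. Adding the surplus nodes at the beginning and removing the surplus nodes at the end gives a play of $G'$ of capacity $v+e$. ∎

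The next lemma is the main step. It multiplies the cost, while the length of paths grows only by an additive term.

**Lemma 5.** *Let $v=5q+K$, where $K\ge g(k+1)$ and $q\ge2(K+e)$. If there is a $(q+g,N,H)$-gadget, then there is a $(v,2^kN,H+2^{k+2})$-gadget.*

*Proof.* Take two disjoint ladders of length $\mu$ and block size $q$. The first has blocks $M^A_i$ and rungs $A_i$ with $K-gb_i$ tokens. The second has blocks $M^B_i$ and rungs $B_i$ with $gb_i$ tokens. In each ladder, choose the tokens so that one of any two consecutive token sets contains the other. Then
$$|A_{i-1}\cup A_i\cup B_r|=v+g\,(b_r-\min(b_{i-1},b_i)),\tag{1}$$
$$|A_r\cup B_{i-1}\cup B_i|=v+g\,(\max(b_{i-1},b_i)-b_r).\tag{2}$$

For each rise $i$, take a copy $G_i$ of the given gadget. Identify its inputs $X_i$ with distinct nodes of $M^A_{i-2}$, and its outputs $Y_i$ with distinct nodes of $M^B_i$. The copies are pairwise disjoint. The new network has inputs $A_0\cup B_0$ and outputs $A_\mu\cup B_\mu$.

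A path runs in the first ladder, then in at most one copy, and then in the second ladder. So it has at most $H+2\mu$ arcs. The other bounds in property 2 are immediate, and the rails give property 3. By Lemma 4(a), it remains to prove 4 and 5.

*Existence of a play.* We pass from $A_{i-1}\cup B_{i-1}$ to $A_i\cup B_i$. If $i$ is not a rise, advance the second ladder and then the first, each time adding the new nodes and removing the old ones.

If $i$ is a rise, advance the first ladder but keep $X_i$. Since
$$|A_i\cup B_{i-1}|=v-(q+g),\tag{3}$$
there is room for a play of $G_i$. Its moves are legal, because the only arcs entering $G_i$ outside $X_i$ come from the held set $B_{i-1}$. Then add the rest of $B_i$ and remove $B_{i-1}\setminus B_i$. By (1) and (2), the capacity is $v$.

*The lower bound.* Consider any play of capacity $v+e$. Each ladder always holds a node on each rail, so each holds at most $3q+K+e<4q$ nodes. Let $\alpha_i$ and $\beta_i$ be the times given by Lemma 2 for the two ladders. For $1\le i,l\le\mu$ we have $\alpha_i\ne\beta_l$, since $6q>v+e$. As $g>e$, (1) and (2) give
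$$\beta_r<\alpha_i<\beta_{r+1}\ \Rightarrow\ b_r\le b_{i-1},\tag{4}$$
$$\alpha_r<\beta_i<\alpha_{r+1}\ \Rightarrow\ b_i\le b_r.\tag{5}$$

*First, $\beta_{i-1}<\alpha_i$ for all $1\le i\le\mu$.* Otherwise $\beta_r<\alpha_i<\beta_{r+1}$ for some $r\le i-2$. By (4) there is a rise $l$ with $r<l<i$. The copy $G_l$ has more than $K+e$ disjoint paths from $X_l$ to $Y_l$. Extend them along the rails of the second ladder.

Their first nodes are exposed just before move $\alpha_i$, so each of them contains a node held at that instant. They avoid the five blocks $M^A_{i-2},M^A_{i-1},M^A_i,M^B_{r-1},M^B_r$, which are also held. This exceeds the capacity.

*Second, $\alpha_i<\beta_i$ for every rise $i$.* Otherwise let $x+1,\dots,y$ be the maximal run of consecutive indices $l$ that contains $i$ and satisfies $\beta_l<\alpha_l$. Then $\alpha_x\le\beta_x$ and $\alpha_{y+1}\le\beta_{y+1}$. For $l$ in the run we have
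$$\alpha_x<\beta_l<\alpha_l<\beta_{y+1}.$$
By (5), $b_l\le b_r$ for some $r$ with $x\le r<l$. So $b_x$ is the maximum of $b_x,\dots,b_y$. By (4), $b_{l-1}\ge b_r$ for some $r$ with $l\le r\le y$. So $b_y$ is the minimum. This contradicts Lemma 3.

For each rise we now have $\beta_{i-1}<\alpha_i<\beta_i<\alpha_{i+1}$. From instant $\alpha_i-1$ to instant $\beta_i-1$, the set $A_i\cup B_{i-1}$ is held, and it is disjoint from $G_i$. By (3), at most $q+g+e$ nodes of $G_i$ are held at a time. The set $X_i\subseteq A_{i-1}$ is exposed throughout and held at the start, and $Y_i\subseteq B_i$ is held at the end. Lemma 4(b) gives $N$ non-inputs in each of the $2^k$ copies. ∎

**Theorem 1.** *Let $e,j,k\ge0$, $m\ge1$ and $n\ge2\cdot6^j(k+5)(e+1)$ be integers. With one unary predicate, one binary function symbol and one constant, there are one-literal clauses $C_1,C_2$, with $n$ variables each and depth at most $8(m+1+j2^{k+2})\log n$, such that*
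$$dc_{2n-2-e}(C_2,C_1)<+\infty,\qquad dc_{2n-2}(C_2,C_1)\ge m2^{jk},\qquad dc_{2n-1}(C_2,C_1)\le2n.$$

*Proof.* Put $\kappa=g(k+5)$. We first show, by induction on $j$, that every $v\ge2\cdot6^j\kappa$ admits a $(v,\,m2^{jk},\,m+1+j2^{k+2})$-gadget.

For $j=0$, take a ladder of length $m$ without tokens and with $q=\lfloor v/3\rfloor$. Since $v\ge10g$, we have $3q\le v$, $v+e<4q$ and $2q\le v-g$. Lemmas 2 and 4(a) apply.

For $j\ge1$, choose $K\equiv v\pmod5$ with $g(k+1)\le K\le g(k+1)+4$, and put $q=(v-K)/5$. Then $K+e\le\kappa$ and $q\ge v/6\ge2\cdot6^{j-1}\kappa$. The induction hypothesis for $q+g$ and Lemma 5 apply.

Take such a gadget for $v=n$, and put $H=m+1+j2^{k+2}$. Using new nodes, enlarge its inputs and outputs to sets $X^*$ and $Y^*$ of size $n$. Add a set $Z$ of $n-1-e$ new nodes, with all arcs from $X^*$ to $Z$ and from $Z$ to $Y^*$.

This network has a play of capacity $2n-1-e$. Add $Z$, remove the new inputs, play the gadget, add the new outputs, and remove $Z$.

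Now consider any play of capacity $2n-1$. Let $\alpha$ and $\beta$ be the first instants at which a node of $X^*$ and a node of $Z$, respectively, is lost. Then $\alpha\le\beta$. The set $X^*$ is held just before move $\alpha$, and $Y^*$ is held just before move $\beta$, so $\alpha\ne\beta$. From instant $\alpha-1$ to instant $\beta-1$ the set $Z$ is held, which leaves $n+e$ places for the gadget. By Lemma 4(b), the cost is at least $m2^{jk}$.

It remains to encode the network. It has at most $n^{H+2}$ nodes, and there are at least $2^i$ ground terms of depth at most $i$. So we can give the nodes distinct ground terms $c_u$ of depth at most $(H+2)\lceil\log n\rceil$. Let $s_u$ be a balanced $f$-tree over the terms $f(c_u,z_{u'})$, where $u'$ ranges over the predecessors of $u$. If we follow first arguments from a term owned by $u$, the first ground term we meet is $c_u$. Hence owners are unique.

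Let $F$ be a balanced $f$-tree with $n$ leaves, let $Y^*=\{y_1,\dots,y_n\}$, and put
$$C_1=\{p(F(x_1,\dots,x_n))\},\qquad C_2=\{p(F(\hat y_1,\dots,\hat y_n))\}.$$
Their depth is at most $(H+1)(\lceil\log n\rceil+1)+(H+2)\lceil\log n\rceil\le8H\log n$. Only one substitution on $Var(C_1)$ maps $C_1$ into $C_2$. Lemma 1 therefore gives the first two claims, and Proposition 1 gives the third. ∎

For example, take $e=0$, $m=1$, $k=\lfloor\frac12\log n\rfloor$ and the largest admissible $j$. For large $n$ the depth is at most $n$, and $dc_{2n-2}$ is finite but at least $n^{\Omega(\log n)}$.

To obtain widths of the other parity, add a literal $\neg p(z)$ with a fresh variable to both clauses. The network gains an isolated node that is both an input and an output, and is thus always held. The first two claims then hold with the widths increased by one.

## 5 The Upper Bound

Fix integers $v\ge2$ and $h\ge1$, and a network with a play of capacity $v$. Assume that each node has a *level* in $\{0,\dots,h\}$, that levels do not decrease along arcs, and that each node has at most one predecessor on its own level. In the application, levels will be Strahler numbers.

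The level of a move is the level of its node. Among the plays of capacity $v$ and least cost, fix one with the fewest *inversions*, that is, pairs of moves in which the earlier has the smaller level.

In this play, *a node is lost as soon as it is removed*. Otherwise it is not an input, and all its predecessors have been available so far. We could then omit this removal and the preceding addition of the node, without changing any set of lost nodes.

The *flow* of an interval $[a,b]$ of instants is the largest number of disjoint paths from $S_a$ to $S_b$. For such a path $P$ and $a\le t\le b$, let the *front* $P(t)$ be its first node available at $t$. The front is held, since it is either exposed or a node of $S_a$ that is not yet lost. It moves forward as $t$ increases.

We need two ways of modifying a play.

**Lemma 6.** *Let $Z$ be a smallest set meeting all paths from $S_a$ to $S_b$. There are sequences of moves from $S_a$ to $Z$ and from $Z$ to $S_b$, each of capacity $v$ and with at most as many additions as $[a,b]$.*

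*Proof.* By Menger's theorem there are disjoint paths $P_z$, for $z\in Z$, from $S_a$ to $S_b$ with $P_z\cap Z=\{z\}$. Let $V^+$ be the set of nodes with a path to $S_b$ avoiding $Z$, and let $V^-$ consist of the other nodes outside $Z$.

No arc goes from $V^-$ to $V^+$. The set $V^+$ contains no node of $S_a$. It contains no input either, since $S_b$ is available from $S_a$. The path $P_z$ lies in $V^-$ before $z$ and in $V^+$ after $z$. Define
$$S_t^-=(S_t\cap V^-)\cup\{z: P_z\text{ meets }S_t\text{ at or after }z\},$$
$$S_t^+=(S_t\cap V^+)\cup\{z: P_z\text{ meets }S_t\text{ at or before }z\}.$$
The first sequence goes from $S_a$ to $Z$ and the second from $Z$ to $S_b$. Both are images of $S_t$ under fixed partial maps, so neither the capacity nor the number of additions grows. We check that the additions are legal.

Suppose that a path from an input avoids $S_t^-$ and first meets $Z$ at $z$. Before $z$ it lies in $V^-$, so it avoids $S_t$. Continuing along $P_z$ shows that a node of $S_b$ is lost at $t$, which is impossible. So every path from an input that avoids $S_t^-$ stays in $V^-$ and avoids $S_t$. Thus all of $Z$, and every node available from $S_t$, is available from $S_t^-$.

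For the second sequence, suppose that $z\in Z\setminus S_t^+$. The first node of $P_z$ has been removed, so all of $P_z$ up to and including $z$ is lost at $t$. Hence no node of $Z$ is ever added. Now let a path from an input to $u\in V^+$ avoid $S_t^+$. Its last node outside $V^+$ is such a node $z$, and the rest of it avoids $S_t$. So $u$ is lost from $S_t$ too. ∎

**Lemma 7.** *Let every node of $Z'$ be available from $Z$, and let there be $\rho$ disjoint paths from $Z$ to $Z'$, each within one level. Then $Z'$ can be reached from $Z$ with at most $|Z'|$ additions and capacity $|Z|+|Z'|-\rho+1$.*

*Proof.* Order the paths by non-increasing level, and let the $i$-th go from $z_i$ to $z_i'$. Put
$$Z_i=(Z\setminus\{z_1,\dots,z_i\})\cup(Z'\setminus\{z'_{i+1},\dots,z'_\rho\}).$$
Pass from $Z$ to $Z_0$ by additions, and from $Z_\rho$ to $Z'$ by removals. To pass from $Z_{i-1}$ to $Z_i$, add $z_i'$ and remove $z_i$, as needed.

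Suppose that a path from an input to $z_i'$ avoids $Z_{i-1}$. It meets $Z$ at some $z_l$ with $l<i$, and from there on it stays within one level. Predecessors on the same level are unique. So this part, traced back from $z_i'$, coincides with the $i$-th path until one of the two ends. Then it contains $z_i\in Z_{i-1}$, or $z_l$ lies on the $i$-th path. Both are impossible. ∎

**Definition 6.** Let $\Phi(t)$ be the sum of the levels of the nodes of $S_t$. For real $s>0$, an *$s$-window* is an interval $[a,b]$ of flow at least $v-s$ in which $\Phi(t)\le\Phi(a)+sh$ throughout.

The whole play is a $v$-window. In an $s$-window, fix a largest family of disjoint paths from $S_a$ to $S_b$, and let $\psi(t)$ be the sum of the levels of their fronts. Then $\psi$ does not decrease, and $\psi\le\Phi\le\psi+sh$. Hence
$$\psi(b)-\psi(a)\le2sh,\qquad|\Phi(t)-\Phi(a)|\le sh.\tag{6}$$

**Lemma 8.** *An $s$-window contains at most $45h$ intervals without common moves, each a $(2s/3)$-window, outside of which it has at most $(45h-1)v$ additions.*

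*Proof.* Starting from $a$, repeatedly cut off the shortest interval that has at least one move and flow less than $v-2s/3$. Call these intervals *pieces*. A remainder may be left at the end.

For each piece $[x,y]$, choose a smallest set $Z$ meeting all paths from $S_x$ to $S_y$, so that $|Z|<v-2s/3$. On each fixed path $P$, choose a node of $Z$ between $P(x)$ and $P(y)$. Let $\psi_Z$ be the sum of the levels of the chosen nodes. These sums lie in $[\psi(a),\psi(b)]$ and do not decrease from piece to piece. Group the pieces by the value of $\lfloor3(\psi_Z-\psi(a))/s\rfloor$. By (6) there are at most $6h+1$ groups.

Let $Z$ and $Z'$ belong to the first and last pieces of a group with at least two pieces. Fewer than $s/3$ of the paths change level between their two chosen nodes, so more than $v-4s/3$ do not. Also $Z'$ is available from $Z$, because by Lemma 6 legal moves lead from one to the other. Lemma 7 thus joins $Z$ to $Z'$ with capacity $v$ and at most $v$ additions.

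By Lemma 6, reaching $Z$ from the start of the group costs at most as much as the first piece. Reaching the end of the group from $Z'$ costs at most as much as the last piece. Since the play has least cost, the pieces strictly between them contain at most $v$ additions in total.

It remains to treat the first and last pieces of the groups and the remainder, at most $12h+3$ intervals in all. Discard the last move of each of these pieces. Each resulting interval has no moves or has flow at least $v-2s/3$. Its subintervals inherit this bound, as the fronts show.

Scan such an interval. Whenever $\Phi$ exceeds its starting value by more than $2sh/3$, discard the move responsible and start a new interval after it. By (6) this happens at most twice.

We obtain at most $36h+9\le45h$ windows. Outside them there are at most $(36h+9)+(6h+1)v\le(45h-1)v$ additions. ∎

For small $s$ we use a different argument, which depends linearly on $h$.

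**Lemma 9.** *An $s$-window has at most $3v^2h2^s-v$ additions.*

*Proof.* For $1\le\ell\le h$, call an instant $t$ an *$\ell$-ascent* if move $t$ has level below $\ell$ and move $t+1$ has level at least $\ell$. In an interval we count only the ascents at interior instants.

*Step 1: an interval without ascents has at most $v$ additions.* It suffices to show that no node $u$ is added by a move $x$ and removed by a later move $y$ of the interval. If this happens, all moves from $x$ to $y$ have the level of $u$.

A path showing that $u$ is lost at $y$ meets $S_{x-1}$. Let $u'$ be its last node in $S_{x-1}$. Then $u'$ is removed between $x$ and $y$, so it has the level of $u$. Predecessors on the same level are unique, so every path to $u$ from a node of $S_{x-1}$ on that level passes through $u'$. Hence $u$ is available from $u'$ together with the held nodes of smaller level, and these do not change.

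We may therefore omit the addition and removal of $u$, and keep $u'$ until move $y$. No state grows and all additions stay legal. This lowers the cost, a contradiction.

*Step 2: counting ascents.* Fix $\ell$. Call a node *low* if its level is below $\ell$, and *high* otherwise. In a given interval, let $\alpha$ and $\beta$ be the least numbers of low and of high nodes held, and put $\sigma=v-\alpha-\beta\ge0$. We claim that the interval has at most $2^{\sigma+1}-2$ $\ell$-ascents. If $\sigma=0$, it has no moves.

Otherwise let $x$ be its first instant with $\alpha$ low nodes, and $y$ its last instant with $\beta$ high nodes. If $x<y$, rearrange $[x,y]$ so that all high moves precede all low moves, keeping the order within each kind. The choice of $x$ and $y$ ensures that the capacity is preserved. Availability of a low node depends only on low nodes. High additions also stay legal, since every low node held in $[x,y]$ is available from the low part of $S_x$.

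An $\ell$-ascent strictly between $x$ and $y$ would thus allow us to reduce the number of inversions, so there is none. Every $\ell$-ascent $t<x$ has $t+1<x$, since move $t+1$ does not change the low nodes. Likewise, every $\ell$-ascent $t>y$ has $t-1>y$.

So all $\ell$-ascents other than $x$ and $y$ are interior to the part ending at $x-1$ or to the part starting at $y+1$. Both parts have smaller $\sigma$. Induction gives the bound $2(2^\sigma-2)+2$.

*Step 3.* In an $s$-window, each front passes from low to high at most once. Discarding the moves where this happens leaves at most $v+1$ intervals. In each of them $\alpha+\beta\ge v-s$. Hence the window has at most
$$(v+1)(2^{s+1}-2)+2v=(v+1)2^{s+1}-2$$
$\ell$-ascents. Cutting at all ascents and applying Step 1 bounds the number of additions by
$$v+vh\big((v+1)2^{s+1}-2\big)\le3v^2h2^s-v.\qquad∎$$

**Theorem 2.** *Let $w,h\ge1$ and $j\ge0$ be integers, and put $v=w+1$ and $s=v(2/3)^j$. In any language, suppose that $dc_w(C_2,C_1)$ is finite and that the terms of $C_2$ have Strahler number at most $h$. Then:*

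*(a) $dc_w(C_2,C_1)\le4v^2h\,(45h)^j\,2^s$.*

*(b) $dc_{w+e}(C_2,C_1)\le v\,(45h)^{j+1}$ for every integer $e\ge2s$.*

*Proof.* Let $\theta$ be induced by a chain of width $w$. Form the network of the distinct non-ground subterms of the terms $x\theta$, for $x\in Var(C_1)$. Its arcs go from arguments to terms, and its outputs are the non-ground terms $x\theta$. It has an encoding in which each node owns only itself. Take Strahler numbers as levels.

By Lemma 1(a) there is a play of capacity $v$. Fix an optimal one as above, and put $J=(45h)^j$. Applying Lemma 8 for $j$ rounds gives at most $J$ $s$-windows, with at most $(J-1)v$ additions outside them. Lemmas 9 and 1(b) now give (a).

For (b), group the instants of each $s$-window $[a,b]$ by $\lfloor(\psi(t)-\psi(a))/s\rfloor$. By (6) there are at most $2h+1$ groups. Between the first and last instants of a group, more than $v-2s$ fronts keep their level. Lemma 7 joins these two states with capacity $v+e$ and at most $v$ additions.

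Each window can thus be replaced by moves with at most $(2h+1)v+2h\le4hv$ additions. Lemma 1(b) gives a chain of length at most $4hvJ+(J-1)v+2v\le45hvJ$. ∎

## 6 Quantifying the Worst Case for Clauses and Programs

**Definition 7.** $D(w,d,e)$ is the largest value of $dc_{w+e}(C_2,C_1)$ over the pairs of clauses of depth at most $d$ for which $dc_w(C_2,C_1)$ is finite.

**Theorem 3.** *Let the language contain a unary predicate, a binary function symbol and a constant. For all sufficiently large $w$ the following hold, with absolute constants.*

*(a) If $d\ge\log^3w$ and $\lambda=\min(w,\log d)$, then*
$$D(w,d,0)=d\cdot2^{\Theta(\lambda\log(2w/\lambda))}.$$

*(b) If $d\ge w$, $e\ge0$ and $(e+1)\log^2d\le w$, then*
$$D(w,d,e)=d^{\,\Theta(\log(w/(e+1)))}.$$

*Proof.* By concavity, $\lambda\log(2w/\lambda)\ge\log(2w)$ for $1\le\lambda\le w$.

For the upper bound in (a), apply Theorem 2(a) with $h=d$ and $j=\lceil\log_{3/2}(w/\lambda)\rceil$. Then $s\le2\lambda$, and either $j=0$ or $\log d=\lambda$. This gives the bound, and also covers (b) for $e=0$. For $e\ge1$, apply Theorem 2(b) with $j=\lceil\log_{3/2}(2v/e)\rceil$.

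For both lower bounds put $\rho=w/(e+1)$ and $\lambda=\min(w,\log d)$, so that $\rho\ge\lambda$. Apply Theorem 1 with
$$n=\Big\lfloor\frac{w+e}2\Big\rfloor+1,\quad k=\Big\lfloor\frac\lambda{100}\Big\rfloor,\quad j=\Big\lfloor\log_6\frac{12\rho}\lambda\Big\rfloor,\quad m=\Big\lfloor\frac d{20\log w}\Big\rfloor,$$
adding the literal $\neg p(z)$ if $w+e$ is odd.

As $w$ is large, so is $\lambda$. Hence $2(k+5)\le\lambda/24$, and $2\cdot6^j(k+5)(e+1)\le w/2\le n\le w$. Since $j\le\log w\le d^{1/3}$, the depth is at most
$$0.4\,d+8\log w+32\,d^{0.01}\log^2w\le d.$$
As $j\ge\log_6(2\rho/\lambda)$, we obtain
$$D(w,d,e)\ge\frac d{40\log w}\,2^{\Omega(\lambda\log(2\rho/\lambda))}.$$
In (a), the exponential absorbs the denominator. In (b), $\lambda=\log d\le\sqrt\rho$, so the exponent is $\Omega(\log d\cdot\log\rho)$. ∎

The theorem also holds if "depth at most $d$" is replaced by "terms with at most $2^d$ leaves". The examples use a binary function symbol, and the upper bound depends only on Strahler numbers.

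The results extend to programs, that is, non-empty finite sets of non-empty clauses. A *composed LOS* [7] applies a LOS, chosen separately, to each clause of a program. Let $dp_w(P_1,P_2)$ be the least number of composed LOS that take $P_2$ to a subset of $P_1$ through clauses with at most $w$ variables. As for the unrestricted distance in [7], it reduces to the clausal one.

**Corollary 1.** *We have $dp_w(P_1,P_2)=\max_{C\in P_2}\min_{D\in P_1}dc_w(C,D)$. Consequently, Theorem 3 holds under the same assumptions for programs and $dp_w$.*

*Proof.* Following each clause of $P_2$ through a chain gives one inequality. For the other, apply to each current clause the first LOS of a shortest chain of width $w$ into $P_1$, and leave it unchanged if it is already there. The formula transfers the upper bounds, and one-clause programs give the lower bounds. ∎

## 7 Related Work and Examples

The operators, the distance $dc$ and the bound $2n$ are from [7]. We know of no earlier study of the length of chains of LOS under a bound on the number of variables. Table 1 lists some cases of our results, for large $w$ and fixed $0<\varepsilon<1$.

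**Table 1.** Worst-case length for pairs joined by a chain of width $w$

| Depth | Variables allowed | Length | Source |
|---|---|---|---|
| $w$ | $w$ | $w^{\Theta(\log w)}$ | Theorem 3(a) |
| $d\ge2^w$ | $w$ | $d\cdot2^{\Theta(w)}$ | Theorem 3(a) |
| $w$ | $w+w^{1-\varepsilon}$ | $w^{\Theta(\varepsilon\log w)}$ | Theorem 3(b) |
| $w$ | $(1+\varepsilon)w$ | $w^{O(\log(2/\varepsilon))}$ | Theorem 2(b) |
| any | $2w-1$ | at most $2w$ | [7], Proposition 1 |

A chain of LOS can be read as a sequential implementation of a parallel assignment. Sethi [12] studied the temporary storage that such implementations need. Gadouleau and Riis [4] studied program length and additional memory over finite alphabets, where an update may be an arbitrary function.

The closest combinatorial model is the reconfiguration of vertex separators in undirected graphs, introduced by Gomes, Nogueira and dos Santos [6]. Gomes et al. [5] treat minimum separators. There each held vertex moves forward along one of a fixed family of disjoint paths, so the total length of the paths bounds the number of steps. This is the behaviour that suggests a bound of order $wd$. Their projection onto these paths and their unskippable vertices are counterparts of our Lemmas 6 and 2. Our lower bound depends on the states having varying sizes.

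The classical pebble game also has sharp time–space trade-offs [10], but they come from recomputation. In our game an optimal play adds each node at most once. So a finite $dc_w$ is at most linear in the size of the clauses, and our bounds are superpolynomial in the parameters $w$ and $d$ of the bias, not in that size.

Lemma 6 adapts the rerouting argument used for linked decompositions [13]. The exchange in Lemma 9 is in the spirit of the typical sequences of Bodlaender and Kloks [1]. The two extremes of Theorem 3(a) resemble the bounds of Kalai and Kleitman [8] and of Larman [9] on the diameter of polyhedra, though we claim no formal connection.

## 8 Conclusions and Future Work

The linear bound on chains of LOS depends on a supply of about twice as many variables as the clauses have. With $2n-1$ variables, $2n$ operators always suffice. With $2n-2$, the length can be superpolynomial in the number of variables and the depth, even when a chain exists. Theorem 3 determines this growth up to a constant factor in the exponent, for large $w$ and $d\ge\log^3w$.

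Some questions remain open. We have not determined the constants in the exponents, and our lower bound is not matched to the upper bound at smaller depths. We also leave open whether $\varepsilon w$ additional variables always reduce the length to $O_\varepsilon(wd)$.
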